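# A Short Proof of the Error Bounds for Fast Cost-Constrained Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* Fast cost-constrained regression (FCR) selects covariates under a budget by alternating a knapsack projection with least squares. Hyun and Wang proved that its selection and estimation errors decay geometrically, down to a level set by the noise and the budget. We give a short, self-contained proof of their theorem with the same constants. An average over random partitions shows that the sparse orthogonality constant controls overlapping sets of covariates as well as disjoint ones. Each of the three steps of the algorithm then needs one estimate, and successive active sets never have to be compared. The argument also yields a smaller contraction factor.

*Key words and phrases:* cost constraint, decoupling, hard thresholding pursuit, nonasymptotic error bound, sparse orthogonality

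## 1. Introduction

When covariates have prices, an analyst can fit only the models that the budget allows. A clinic with a fixed allowance per patient, for example, may have to choose between one laboratory test and several questionnaires. Hyun and Wang (Statistica Sinica preprint SS-2024-0331, hereafter HW) designed the FCR algorithm to make such choices. Their main result, Theorem 3 of their paper, bounds the error of every iterate.

Since one expensive covariate can be traded for many cheap ones, the active set of FCR changes in both membership and size. HW identify these changes as the difficulty in the analysis. We show that the proof does not need to track them.

### 1.1 Problem Statements

Let $y=X\beta^{true}+\zeta$, where $X\in\mathbb R^{n\times p}$ is fixed, its columns satisfy $\|X_j\|_2^2=n$, and $\beta^{true}$ has $p_0$ nonzero entries. The errors $\zeta_i$ are i.i.d. with mean zero and satisfy $\mathbb E e^{t\zeta_i}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$. For costs $c_j\ge0$ and a budget $C\ge 0$, the feasible set is
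$$\mathcal C=\Big\{\beta\in\mathbb R^p:\sum_{j:\beta_j\ne0}c_j\le C\Big\}.$$
The target $\beta^*$ minimizes the expected squared loss over $\mathcal C$:
$$\beta^*\in\operatorname*{arg\,min}_{\beta\in\mathcal C}\mathbb E\|y-X\beta\|_2^2=\operatorname*{arg\,min}_{\beta\in\mathcal C}\|X(\beta-\beta^{true})\|_2 .\tag{1.1}$$
Its support is denoted by $\mathcal I^*$. Let $\bar\beta$ be a point of $\mathcal C$ nearest to $\beta^{true}$, and put $R_{\mathcal C}=\|\bar\beta-\beta^{true}\|_2$.

We write $G=X^\top X/n$, a matrix with unit diagonal. The vector $v|_A$ agrees with $v$ on $A$ and is zero elsewhere. A vector is $q$-sparse if it has at most $q$ nonzero entries. We use the norm
$$\|v\|_{(q)}=\max_{|A|\le q}\|v|_A\|_2=\max\{u^\top v:\ u\text{ is }q\text{-sparse},\ \|u\|_2=1\}.$$

### 1.2 Literature review

With equal costs, FCR becomes the hard thresholding pursuit of Foucart (2011) and the SDAR algorithm of Huang et al. (2018). The contraction factor in HW's theorem comes from the latter paper. It involves the sparse orthogonality constant, which is defined only for disjoint sets of columns. Huang et al. sort the coordinates by their membership in the target support and in two successive active sets, and estimate the resulting classes separately. HW extend the result to unequal costs. As their Section 3 explains, they use a further lemma that relates these three sets when their sizes vary.

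Another line of work treats the gradient step as a small perturbation of the target. Foucart (2011) does this under a restricted isometry condition of order three times the sparsity. Baraniuk et al. (2010) analyze related algorithms for general families of supports. Chen and Maleki (2026) measure the perturbation in norms of the type $\|\cdot\|_{(q)}$. The hypotheses and constants in these papers differ from those of HW.

We connect the two approaches by decoupling over a random partition, a classical device (Bourgain and Tzafriri, 1987). Bandeira et al. (2013, Lemma 11 in the arXiv version) use such an average to bound restricted isometry constants by orthogonality constants. Our Lemma 1 is a bilinear variant of their estimate. Our treatment of the projection follows Foucart (2011), and the least squares and noise estimates are standard ones, as in Huang et al. (2018).

### 1.3 Our contributions

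We show that decoupling removes the classification of coordinates at no cost in the constants. The resulting proof has one lemma, proved in a single display. It then uses three estimates, each involving only one active set. In particular, it needs no relation between successive active sets and no comparison of their sizes or costs. None of the results cited above is assumed.

Section 2 recalls the algorithm. Section 3 states the theorem and a sharper corollary. Section 4 shows by example that the size bound in the theorem must cover the initial active set, and Section 5 concludes. The complete proofs are in Supplement S1, at the end of this paper.

## 2. Fast Cost-constrained Regression

Let $\Pi_{\mathcal C}(z)$ be a point of $\mathcal C$ nearest to $z$, with ties broken arbitrarily. If $A$ is the support of a feasible vector, then every vector supported in $A$ is feasible, and the one nearest to $z$ is $z|_A$. Hence
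$$\Pi_{\mathcal C}(z)=z|_A,\qquad A=\operatorname{supp}\Pi_{\mathcal C}(z).\tag{2.2}$$
Computing the projection is thus the 0-1 knapsack problem with values $z_j^2$ and weights $c_j$.

> **Algorithm 1** (FCR). Set $\beta^0=0$. For $k=0,1,2,\dots$:
>
> 1. *Gradient step:* $z^k=\beta^k+d^k$, where $d^k=X^\top(y-X\beta^k)/n$.
> 2. *Projection:* $\mathcal I^k=\operatorname{supp}\Pi_{\mathcal C}(z^k)$.
> 3. *Least squares:* $\beta^{k+1}$ minimizes $\|y-X\beta\|_2$ over vectors supported in $\mathcal I^k$.

This is the iteration derived in Section 2.1 of HW. Their pseudocode prints $\beta^k$ in the formula for $d^{k+1}$, whereas their text has $\beta^{k+1}$, and we follow the text. A stopping rule only truncates the sequence, so we omit it.

## 3. Theoretical Analysis

The design enters through two standard quantities (Zhang and Huang, 2008; Huang et al., 2018).

**Definition 1.** The matrix $X$ satisfies the sparse Riesz condition of order $s$, with bounds $0<b_-(s)\le b_+(s)$, if every $s$-sparse $v$ satisfies
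$$b_-(s)\|v\|_2^2\le v^\top Gv\le b_+(s)\|v\|_2^2 .$$

**Definition 2.** The sparse orthogonality constant $\theta_{s,s}$ is the least nonnegative number such that $|u^\top Gv|\le\theta_{s,s}\|u\|_2\|v\|_2$ for all $s$-sparse $u,v$ with disjoint supports.

Let $q\ge1$ be an integer bounding $|\mathcal I^*|$ and all $|\mathcal I^k|$, $k\ge0$. (HW's formula for $q$ starts at $k=1$. Section 4 shows that $k=0$ has to be included.) Assume the sparse Riesz condition at the orders appearing below. Abbreviate $\theta=\theta_{q,q}$ and $b=b_-(q)$, and note that $b\le1$ because $G$ has unit diagonal. The constants of HW are
$$r=\frac{2\theta+(1+\sqrt2)\theta^2}{b^2}+\frac{(1+\sqrt2)\theta}{b},\qquad \epsilon=\sigma\sqrt{\frac{2q\log(p/\alpha)}{n}},$$
$$b_1=\frac{r}{(1-r)\theta},\quad b_2=\sqrt{\frac{b_+(q)b_+(p_0)b_+(p_0+q)}{b_-(p_0+q)}},\quad b_3=1+\frac\theta b,\quad b_4=b_1b_3+\frac1b .$$
When $\theta=0$, the ratio $r/\theta$ is read after cancelling $\theta$.

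**Theorem 1** (HW, Theorem 3). *Let $r<1$ and $\alpha\in(0,1/2)$. With probability at least $1-2\alpha$, the following hold for all $k\ge0$:*
$$\|\beta^*|_{\mathcal I^*\setminus\mathcal I^{k+1}}\|_2\le r^{k+1}\|\beta^*\|_2+b_1b_2R_{\mathcal C}+b_1\epsilon,\tag{3.3}$$
$$\|\beta^{k+1}-\beta^*\|_2\le b_3r^k\|\beta^*\|_2+b_2b_4R_{\mathcal C}+b_4\epsilon.\tag{3.4}$$

The first bound controls the part of the target that the active set misses, and the second controls the estimation error. The event used in the proof involves neither $k$ nor $q$. Thus $q$ may be the largest size actually attained, although that size depends on the noise.

The proof in Supplement S1 first obtains smaller constants and then enlarges them to those of HW. Keeping the smaller ones gives the next result.

**Corollary 1.** *Theorem 1 remains true if $r$ is replaced throughout by $\rho=4\theta(1+\theta/b)$, and $b_2$ by $\sqrt{b_+(q)b_+(p_0)}$. If $r<1$, then $\rho\le r$. Moreover, if the sparse Riesz condition of order $2q$ holds with bounds $1\pm\delta$ for some $\delta<1/5$, then $\rho<1$ with $b=1-\delta$.*

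The corresponding sufficient condition in HW is $\delta\le0.1599$. We do not claim that $1/5$ is optimal.

## 4. An Example

HW introduce $q$ as a bound on the sizes of the active sets, but write the maximum over $k\ge1$. We show that both bounds can fail if $\mathcal I^0$ is really left out. This example is not used in the proof.

Let $\tau=0.01$, let $N$ be large, and put $p=N+3$ and $n=p+1$. Take centered, mutually orthogonal vectors $X_1,X_2,X_3,Z_4,\dots,Z_p$ of length $\sqrt n$, and set
$$X_j=\tau(X_1+X_3)+\sqrt{1-2\tau^2}\,Z_j\quad(j\ge4),\qquad y=X_1+\tfrac14X_2 .$$
The first three covariates cost $N$ each, the others cost $2$ each, and $C=2N$. There is no noise, so $\beta^*=\beta^{true}=(1,\frac14,0,\dots,0)$ and $R_{\mathcal C}=\epsilon=0$.

Here $z^0=(1,\frac14,0,\tau,\dots,\tau)$. Once $N\tau^2>2$, the cheap covariates have the highest value per unit cost, and together they exhaust the budget. Thus $\mathcal I^0=\{4,\dots,p\}$. Least squares gives each of them the coefficient $t=\tau/\{1+2(N-1)\tau^2\}$, so
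$$z^1=(1-N\tau t,\ \tfrac14,\ -N\tau t,\ t,\dots,t).$$
As $N\to\infty$, we have $N\tau t\to\frac12$ and $Nt^2\to0$. For large $N$, therefore, $\mathcal I^1=\{1,3\}$. It follows that $\beta^2=(1,0,\dots,0)$, $z^2=\beta^*$, and $\mathcal I^k=\{1,2\}$ for all $k\ge2$.

Omitting $\mathcal I^0$ would give $q=2$. All off-diagonal entries of $G$ lie in $[0,\tau]$, so $\theta\le0.02$ and we may take $b=0.99$, which gives $r<0.1$. The right sides of (3.3) at $k=0$ and of (3.4) at $k=1$ are then below $0.11$. Both left sides equal $\frac14$.

If one does omit $\mathcal I^0$ from the definition of $q$, our proof can be started at $\mathcal I^1$. It then gives both bounds for $k\ge1$ with one factor of $r$ fewer.

## 5. Conclusion

The error bounds for FCR follow from a decoupling inequality and one estimate for each step of the algorithm. The proof uses the budget only through the fact that a subset of an affordable set is affordable. It therefore applies to any nonempty family of supports closed under taking subsets, including those given by grouped costs, provided that the projection is exact.

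## References

Bandeira, A. S., M. Fickus, D. G. Mixon, and P. Wong (2013). The road to deterministic matrices with the restricted isometry property. *Journal of Fourier Analysis and Applications 19*, 1123–1149. arXiv:1202.1234.

Baraniuk, R. G., V. Cevher, M. F. Duarte, and C. Hegde (2010). Model-based compressive sensing. *IEEE Transactions on Information Theory 56*(4), 1982–2001.

Bourgain, J. and L. Tzafriri (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics 57*, 137–224.

Chen, J. and A. Maleki (2026). Instance optimal sparse recovery from nonlinear observations: A unified framework. arXiv:2609.02120.

Foucart, S. (2011). Hard thresholding pursuit: An algorithm for compressive sensing. *SIAM Journal on Numerical Analysis 49*(6), 2543–2563.

Huang, J., Y. Jiao, Y. Liu, and X. Lu (2018). A constructive approach to $L_0$ penalized regression. *Journal of Machine Learning Research 19*(1), 403–439.

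Hyun, H. J. and X. Wang. Fast cost-constrained high dimensional regression. *Statistica Sinica*, preprint SS-2024-0331. doi:10.5705/ss.202024.0331.

Zhang, C.-H. and J. Huang (2008). The sparsity and bias of the lasso selection in high-dimensional linear regression. *The Annals of Statistics 36*, 1567–1594.

## Supplement S1. Proofs

### S1.1 A decoupling lemma

**Lemma 1.** *Every $q$-sparse $v$ satisfies $\|(G-I_p)v\|_{(q)}\le2\theta\|v\|_2$.*

*Proof.* Let $u$ be a $q$-sparse unit vector, and let $P$ be a uniformly random subset of $\{1,\dots,p\}$. The event $\{i\in P,\ j\notin P\}$ has probability $\frac14$ if $i\ne j$, and probability $0$ if $i=j$. Since $G$ has unit diagonal,
$$u^\top(G-I_p)v=4\,\mathbb E\big[(u|_P)^\top G\,(v|_{P^c})\big]\le4\theta\,\mathbb E\big[\|u|_P\|_2\,\|v|_{P^c}\|_2\big]\le2\theta\|v\|_2 .$$
The last step is the Cauchy–Schwarz inequality, with $\mathbb E\|u|_P\|_2^2=\frac12$ and $\mathbb E\|v|_{P^c}\|_2^2=\frac12\|v\|_2^2$. ∎

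### S1.2 Proof of Theorem 1

Put
$$w=X^\top(y-X\beta^*)/n,\qquad h=\|w\|_{(q)},\qquad m_k=\|\beta^*|_{\mathcal I^*\setminus\mathcal I^k}\|_2 .$$
Fix any $k\ge0$, and write $A=\mathcal I^k$ and $S=\mathcal I^*$.

*Projection.* The vector $z^k|_S$ is feasible, so (2.2) gives $\|z^k|_{A^c}\|_2\le\|z^k|_{S^c}\|_2$. Cancelling the common coordinates leaves $\|z^k|_{S\setminus A}\|_2\le\|z^k|_{A\setminus S}\|_2$. Since $\beta^*$ vanishes on $A\setminus S$, the triangle inequality yields
$$m_k\le\|(z^k-\beta^*)|_{S\setminus A}\|_2+\|(z^k-\beta^*)|_{A\setminus S}\|_2\le2\|z^k-\beta^*\|_{(q)} .\tag{S.1}$$

*Least squares.* Write $\beta^{k+1}-\beta^*=e-v$, where $e$ is supported in $A$ and $v=\beta^*|_{S\setminus A}$. Both vectors are $q$-sparse, and $d^{k+1}=w-G(e-v)$. By the normal equations $d^{k+1}$ vanishes on $A$. Definitions 1 and 2 therefore give
$$b\|e\|_2\le\|(Ge)|_A\|_2=\|(Gv+w)|_A\|_2\le\theta m_k+h,$$
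and hence
$$\|\beta^{k+1}-\beta^*\|_2\le\|e\|_2+\|v\|_2\le b_3m_k+h/b .\tag{S.2}$$

*Gradient step.* We have $z^{k+1}-\beta^*=w-(G-I_p)(e-v)$. Applying Lemma 1 to $e$ and to $v$ gives
$$\|z^{k+1}-\beta^*\|_{(q)}\le h+2\theta(\|e\|_2+\|v\|_2).\tag{S.3}$$

*Recursion.* Combine (S.1) at index $k+1$ with (S.3) and (S.2):
$$m_{k+1}\le2h+4\theta(b_3m_k+h/b)\le4b_3(\theta m_k+h).\tag{S.4}$$
Since $b\le1$, we have $4\theta/b\le r<1$, so $b_3<5/4$. Therefore
$$\frac r\theta=\frac2{b^2}+\frac{(1+\sqrt2)b_3}{b}\ge2+2.4\,b_3\ge4b_3 .\tag{S.5}$$
Thus $m_{k+1}\le rm_k+(r/\theta)h$. Starting from $m_0\le\|\beta^*\|_2$, summing the geometric series and using (S.2), we obtain for all $k\ge0$
$$m_k\le r^k\|\beta^*\|_2+b_1h,\qquad\|\beta^{k+1}-\beta^*\|_2\le b_3r^k\|\beta^*\|_2+b_4h .\tag{S.6}$$

*Bias and noise.* It remains to bound $h$, where $w=G(\beta^{true}-\beta^*)+X^\top\zeta/n$. Any $q$ columns of $X$ form a matrix of operator norm at most $\sqrt{nb_+(q)}$, and $\beta^{true}-\bar\beta$ is $p_0$-sparse by (2.2). Using the optimality (1.1) in the second step,
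$$
\begin{aligned}
\|G(\beta^{true}-\beta^*)\|_{(q)}&\le\sqrt{b_+(q)/n}\,\|X(\beta^{true}-\beta^*)\|_2\\
&\le\sqrt{b_+(q)/n}\,\|X(\beta^{true}-\bar\beta)\|_2\le\sqrt{b_+(q)b_+(p_0)}\,R_{\mathcal C}\le b_2R_{\mathcal C}.
\end{aligned}\tag{S.7}
$$
Each $X_j^\top\zeta/n$ is sub-Gaussian with variance proxy $\sigma^2/n$. Its absolute value thus exceeds $\sigma\sqrt{2\log(p/\alpha)/n}$ with probability at most $2\alpha/p$. With probability at least $1-2\alpha$ this happens for no $j$, and then $\|X^\top\zeta/n\|_{(q)}\le\epsilon$. On that event $h\le b_2R_{\mathcal C}+\epsilon$, and (S.6) gives (3.3) and (3.4). ∎

**Remark.** The expectation defining $\beta^*$ could instead be taken over a new covariate vector whose second moment matrix obeys the same bounds $b_\pm$. Only (S.7) changes. Optimality then gives $b_-(p_0+q)\|\beta^{true}-\beta^*\|_2^2\le b_+(p_0)R_{\mathcal C}^2$. The first line of (S.7) is therefore at most $\sqrt{b_+(q)b_+(p_0+q)}\,\|\beta^{true}-\beta^*\|_2\le b_2R_{\mathcal C}$, and Theorem 1 holds under this reading too.

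### S1.3 Proof of Corollary 1

Inequality (S.4) was derived without assuming $r<1$, and it reads $m_{k+1}\le\rho m_k+(\rho/\theta)h$. Iterating it directly, and omitting the last inequality of (S.7), proves the first claim. The second claim follows from (S.5).

For the third, let $A$ and $B$ be disjoint sets of size at most $q$. The block $G_{A,B}$ is a submatrix of $(G-I_p)_{A\cup B,A\cup B}$, whose operator norm is at most $\delta$. Hence $\theta\le\delta$, and $b=1-\delta$ gives $\rho\le4\delta/(1-\delta)<1$. ∎
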